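\documentclass[final]{siamltex}
\usepackage{booktabs}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic,algorithm}

\newtheorem{remark}[theorem]{Remark}

\title{Short proofs of the dqds and LU algorithms for quasiseparable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhlobich extended the differential qd algorithm with shifts (dqds) from tridiagonal to Hessenberg quasiseparable matrices. We show that its correctness comes down to the associative law $(\widehat{L}W)L=\widehat{L}(WL)$, where $L$ and $\widehat{L}$ are the old and the new bidiagonal factors and $W$ is an explicit strictly upper triangular matrix. The proof covers all shifts and all orders of quasiseparability, and it uses no induction, no matrix inverse and no intermediate algorithm. It also gives the exact condition for breakdown and the meaning of the auxiliary variables. The block quasiseparable LU theorem, on which the original derivation rests, is proved independently by one telescoping sum.
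\end{abstract}

\begin{keywords}
quasiseparable matrix, dqds algorithm, LU factorization, Hessenberg matrix
\end{keywords}

\begin{AMS}
15A23, 65F05, 65F15
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SHORT PROOFS OF THE DQDS AND LU ALGORITHMS}{SHORT PROOFS OF THE DQDS AND LU ALGORITHMS}

\section{Introduction}\label{sec:intro}
Eigenvalue algorithms of qd type store a matrix through its triangular factors. One step with shift $\sigma$ replaces a pair $L,U$ by a pair $\widehat{L},\widehat{U}$ such that
\begin{equation}\label{eq:step}
UL-\sigma I=\widehat{L}\widehat{U}.
\end{equation}
For tridiagonal matrices the standard implementation is the dqds algorithm of Fernando and Parlett \cite{FP94,P95}, which grew out of the work of Rutishauser. For quasiseparable matrices, Bevilacqua, Bozzo and Del Corso \cite{BBD11} gave a qd-type method based on Neville factorization. Zhlobich \cite{Z11} then found a direct extension of dqds to Hessenberg quasiseparable matrices, a class that contains companion and comrade matrices. The main result of \cite{Z11} is that this algorithm performs the step \eqref{eq:step}.

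We know of two derivations of this result. Both are in \cite{Z11}, and both are modelled on the tridiagonal arguments of \cite{P95}.
\begin{itemize}
\item[\textbf{qd:}] One proves an LU theorem for quasiseparable matrices and combines it with the multiplication algorithm of Eidelman and Gohberg \cite{EG05}. This gives a progressive qd algorithm, which is then specialized to the Hessenberg case and brought to differential form by a change of variables.
\item[\textbf{GS:}] One runs a generalized Gram--Schmidt process on the two factors. This requires $n-1$ elementary transformations, their inverses, and a check that each stage reproduces the structure of the previous one. A further argument, applied to $U-\sigma L^{-1}$, accounts for the shift.
\end{itemize}

The LU theorem in the first route is of independent interest. In \cite{Z11} it is proved by induction on leading submatrices, with three block equations to verify at each step. Related recursions occur in \cite{GKK85,EG99}, the LDU form is in the monograph \cite{EGH14}, and the state-space point of view is developed in \cite{DDV24}. The recent paper \cite{PCCKA26} derives the Cholesky version by comparing individual blocks of a matrix with those of the product of its factors.

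The purpose of this paper is to give simpler proofs of both results in their full generality. Our contributions are the following.
\begin{itemize}
\item A proof of dqds (Theorem \ref{thm:dqds}). We write the assignments of the algorithm as three matrix identities, from which \eqref{eq:step} follows in one line. None of the ingredients of the two routes above is needed.
\item A proof of the block LU theorem (Theorem \ref{thm:LU}). We write one pass of the algorithm as a single $2\times2$ block identity and sum over the passes.
\item A one-line proof of the formula for the auxiliary variables of unshifted dqds (Theorem \ref{thm:t}), whose proof is omitted in \cite{Z11} with a reference to \cite{P95}.
\end{itemize}

The algorithms and the formula just mentioned are taken from \cite{Z11}; only the proofs are offered as new. The closest earlier idea to our proof of dqds is Parlett's Gram--Schmidt interpretation, and Section \ref{sec:GS} makes the connection precise. The telescoping in the LU proof is a nonsymmetric form of the classical completion of squares for Riccati recursions in linear-quadratic control. Arithmetic is exact throughout.

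The paper is organized as follows. Section \ref{sec:qs} fixes the notation and proves the LU theorem. Section \ref{sec:dqds} proves the correctness of dqds and depends only on Definition \ref{def:gen}. Section \ref{sec:GS} treats the auxiliary variables.

\section{Quasiseparable matrices and their LU factorization}\label{sec:qs}
We work with the generator representation of Eidelman and Gohberg \cite{EG99}.

\begin{definition}[Generators of a block quasiseparable matrix]\label{def:gen}
Let $A=[A_{ij}]_{i,j=1}^n$ be an $N\times N$ matrix with blocks of sizes $n_i\times n_j$. Matrices $\{d_k,q_k,a_k,p_k,g_k,b_k,h_k\}$ of the sizes shown in Table \ref{tbl:sizes} are generators of $A$ if
\[
A_{ij}=
\begin{cases}
p_ia_{i-1}\cdots a_{j+1}q_j, & i>j,\\
d_i, & i=j,\\
g_ib_{i+1}\cdots b_{j-1}h_j, & i<j.
\end{cases}
\]
In this case $A$ is called $(r^l,r^u)$-quasiseparable, with $r^l=\max_k r^l_k$ and $r^u=\max_k r^u_k$.
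\end{definition}

\begin{table}[H]
\begin{center}
\caption{Dimensions of the generators.}\label{tbl:sizes}
\begin{tabular}{lccccccc}
& $d_k$ & $q_k$ & $a_k$ & $p_k$ & $g_k$ & $b_k$ & $h_k$\\
\midrule
rows & $n_k$ & $r^l_k$ & $r^l_k$ & $n_k$ & $n_k$ & $r^u_{k-1}$ & $r^u_{k-1}$\\
columns & $n_k$ & $n_k$ & $r^l_{k-1}$ & $r^l_{k-1}$ & $r^u_k$ & $r^u_k$ & $n_k$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

We put $r^l_0=r^u_0=r^l_n=r^u_n=0$. The generators that do not occur in $A$ are then empty matrices, and a product with inner dimension zero is a zero matrix. A matrix is \emph{strongly regular} if all its leading block principal submatrices are invertible. Such a matrix has exactly one block LU factorization in which the diagonal blocks of $L$ are the identity matrices $I_k$ of order $n_k$.

\begin{theorem}[{\cite[Section 2]{Z11}}]\label{thm:LU}
Suppose that $A$ is strongly regular and has generators as in Definition \ref{def:gen}. Then its block LU factors have the following properties.
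\begin{enumerate}
\item[(i)] $L$ is $(r^l,0)$-quasiseparable and $U$ is $(0,r^u)$-quasiseparable. For $1\leq k<n$ we have $r^l_k(L)=r^l_k(A)$ and $r^u_k(U)=r^u_k(A)$, whether these numbers denote sizes of generators or ranks of the off-diagonal submatrices obtained by splitting after block $k$.
\item[(ii)] Algorithm \ref{alg:LU} runs to completion, and $L$ and $U$ have the generators
\[
\{I_k,\widetilde{q}_k,a_k,p_k,0,0,0\}\quad\mbox{and}\quad\{\widetilde{d}_k,0,0,0,\widetilde{g}_k,b_k,h_k\}.
\]
\end{enumerate}
\end{theorem}

\begin{algorithm}[H]
\caption{LU factorization in terms of generators \cite{Z11}.}\label{alg:LU}
\begin{algorithmic}
\REQUIRE $d_k,q_k,a_k,p_k,g_k,b_k,h_k$ \quad ($f_0$, $f_n$, $\widetilde{q}_n$, $\widetilde{g}_n$ are empty matrices)
\FOR {$k=1$ \TO $n-1$}
\STATE $\widetilde{d}_k=d_k-p_kf_{k-1}h_k,\quad \widetilde{g}_k=g_k-p_kf_{k-1}b_k$
\STATE $\widetilde{q}_k=(q_k-a_kf_{k-1}h_k)\widetilde{d}_k^{-1},\quad f_k=a_kf_{k-1}b_k+\widetilde{q}_k\widetilde{g}_k$
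\ENDFOR
\STATE $\widetilde{d}_n=d_n-p_nf_{n-1}h_n$
\ENSURE $\widetilde{d}_k,\widetilde{q}_k,\widetilde{g}_k$
\end{algorithmic}
\end{algorithm}

\begin{proof}
For the moment assume only that the algorithm runs to completion, and \emph{define} $L$ and $U$ by the generators in (ii). The assignments say that, for $k=1,\ldots,n$,
\begin{equation}\label{eq:local}
\begin{bmatrix}I_k\\ \widetilde{q}_k\end{bmatrix}
\begin{bmatrix}\widetilde{d}_k&\widetilde{g}_k\end{bmatrix}
=
\begin{bmatrix}d_k&g_k\\ q_k&f_k\end{bmatrix}
-
\begin{bmatrix}p_k\\ a_k\end{bmatrix}f_{k-1}
\begin{bmatrix}h_k&b_k\end{bmatrix}.
\end{equation}
Let $E_k$ be the $k$-th block column of the identity matrix of order $N$. Starting from empty matrices $P_{n+1}$ and $H_{n+1}$, put
\[
P_k=E_kp_k+P_{k+1}a_k,\qquad H_k=h_kE_k^T+b_kH_{k+1}.
\]
By Definition \ref{def:gen}, $P_{k+1}q_k$ is the part of block column $k$ of $A$ below the diagonal and $g_kH_{k+1}$ is the part of block row $k$ to the right of the diagonal, both padded with zeros. Reading $L$ and $U$ in the same way, we have
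\[
\begin{gathered}
A=\sum_{k=1}^n\left(E_kd_kE_k^T+P_{k+1}q_kE_k^T+E_kg_kH_{k+1}\right),\\
LE_k=E_k+P_{k+1}\widetilde{q}_k,\qquad E_k^TU=\widetilde{d}_kE_k^T+\widetilde{g}_kH_{k+1}.
\end{gathered}
\]
Multiply \eqref{eq:local} by $[E_k\;\;P_{k+1}]$ on the left and by $\left[\begin{smallmatrix}E_k^T\\ H_{k+1}\end{smallmatrix}\right]$ on the right, and sum over $k$:
\[
LU=A+\sum_{k=1}^n\left(P_{k+1}f_kH_{k+1}-P_kf_{k-1}H_k\right)=A.
\]
The last sum telescopes to zero because $f_0$ and $f_n$ are empty.

Suppose now that the algorithm stops at a singular pivot $\widetilde{d}_m$. Applied to the leading $m\times m$ block submatrix of $A$, it runs to completion with the same pivots $\widetilde{d}_1,\ldots,\widetilde{d}_m$. By the identity just proved, this submatrix has determinant $\prod_{k\leq m}\det\widetilde{d}_k=0$, contrary to strong regularity. This proves (ii), and hence (i) for sizes of generators. For ranks, split $A=LU$ after block $k$: the off-diagonal parts of $A$ are $L_{21}U_{11}$ and $L_{11}U_{12}$, where $L_{11}$ and $U_{11}$ are invertible.
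\end{proof}

\section{Differential qd algorithm for Hessenberg quasiseparable matrices}\label{sec:dqds}
As in \cite[Section 4]{Z11}, matrices now have scalar entries, and the order of quasiseparability is arbitrary. Let $n\geq2$. Let $L$ be unit lower bidiagonal with $L_{k+1,k}=s_k$, and let $U$ be upper triangular with generators $\{d_k,g_k,b_k,h_k\}$, that is,
\[
U_{ii}=d_i,\qquad U_{ij}=g_ib^{\times}_{ij}h_j\quad(i<j),\qquad\mbox{where}\quad b^{\times}_{ij}=b_{i+1}\cdots b_{j-1},\quad b^{\times}_{i,i+1}=I.
\]
Algorithm \ref{alg:dqds} is the dqds algorithm of \cite{Z11}. We have only given the name $\rho_k$ to a quotient that it uses twice.

\begin{algorithm}[H]
\caption{Hessenberg quasiseparable dqds($\sigma$) \cite{Z11}.}\label{alg:dqds}
\begin{algorithmic}
\REQUIRE $s_k,d_k,g_k,b_k,h_k$ and $\sigma$
\STATE $t_1=d_1-\sigma,\quad\widehat{g}_1=g_1$
\FOR {$k=1$ \TO $n-1$}
\IF {$k>1$}
\STATE $\widehat{g}_k=g_k-\widehat{s}_{k-1}\widehat{g}_{k-1}b_k,\quad\widehat{h}_k=h_k+s_kb_kh_{k+1}$
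\ENDIF
\STATE $\widehat{d}_k=t_k+s_k\widehat{g}_kh_{k+1},\quad\rho_k=d_{k+1}/\widehat{d}_k$
\STATE $\widehat{s}_k=\rho_ks_k,\quad t_{k+1}=\rho_kt_k-\sigma$
\ENDFOR
\STATE $\widehat{d}_n=t_n,\quad\widehat{h}_n=h_n$
\ENSURE $\widehat{s}_k,\widehat{d}_k,\widehat{g}_k,\widehat{h}_k$
\end{algorithmic}
\end{algorithm}

The output describes a unit lower bidiagonal matrix $\widehat{L}$ with subdiagonal entries $\widehat{s}_k$ and an upper triangular matrix $\widehat{U}$ with generators $\{\widehat{d}_k,\widehat{g}_k,b_k,\widehat{h}_k\}$. The idea of the proof is to compare $U$ and $\widehat{U}$ with a matrix halfway between them, built from the new $\widehat{g}_k$ and the old $h_k$.

\begin{theorem}\label{thm:dqds}
Let $L$ and $U$ be as above and let $\sigma$ be any shift.
\begin{enumerate}
\item[(i)] If Algorithm \ref{alg:dqds} runs to completion, then $UL-\sigma I=\widehat{L}\widehat{U}$.
\item[(ii)] It runs to completion if and only if the leading principal minors of $UL-\sigma I$ of orders $1,\ldots,n-1$ are nonzero.
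\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $T=\mathrm{diag}(t_1,\ldots,t_n)$, and let $W$ be strictly upper triangular with $W_{ij}=\widehat{g}_ib^{\times}_{ij}h_j$ for $i<j$. We claim that
\begin{align}
U&=T+\sigma I+\widehat{L}W,\label{eq:a}\\
\widehat{U}&=T+WL,\label{eq:b}\\
\widehat{L}T&=(T+\sigma I)L-\sigma I.\label{eq:c}
\end{align}
These identities give the assertion at once:
\[
UL-\sigma I=(T+\sigma I)L-\sigma I+\widehat{L}WL=\widehat{L}(T+WL)=\widehat{L}\widehat{U}.
\]

To verify them, note that
\[
(\widehat{L}W)_{ij}=W_{ij}+\widehat{s}_{i-1}W_{i-1,j},\qquad(WL)_{ij}=W_{ij}+s_jW_{i,j+1},
\]
where terms containing $\widehat{s}_0$ or $s_n$ are omitted, here and below. Both expressions vanish for $i>j$. For $i<j$ they equal, respectively,
\[
(\widehat{g}_i+\widehat{s}_{i-1}\widehat{g}_{i-1}b_i)\,b^{\times}_{ij}h_j=U_{ij},\qquad
\widehat{g}_ib^{\times}_{ij}\,(h_j+s_jb_jh_{j+1})=\widehat{U}_{ij}.
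\]
On the diagonal, \eqref{eq:b} is the assignment of $\widehat{d}_k$, and \eqref{eq:a} holds because $t_1+\sigma=d_1$ and
\[
t_{k+1}+\sigma+\widehat{s}_k\widehat{g}_kh_{k+1}=\rho_k(t_k+s_k\widehat{g}_kh_{k+1})=\rho_k\widehat{d}_k=d_{k+1}.
\]
Finally, both sides of \eqref{eq:c} are lower bidiagonal, with diagonal entries $t_k$ and subdiagonal entries $\rho_ks_kt_k$.

(ii) If the algorithm runs to completion, then by (i) the leading minor of order $m<n$ is $\widehat{d}_1\cdots\widehat{d}_m\neq0$. Suppose instead that it stops at $\widehat{d}_m=0$, where $m<n$. Replace $d_{m+1},\ldots,d_n$ by zeros and continue with $\rho_m=\cdots=\rho_{n-1}=0$. This changes neither $\widehat{d}_1,\ldots,\widehat{d}_m$ nor the first $m$ rows of $UL-\sigma I$. The proof of (i) used the definition of $\rho_k$ only through $\rho_k\widehat{d}_k=d_{k+1}$, so it applies to the modified data. Hence the leading minor of order $m$ is $\widehat{d}_1\cdots\widehat{d}_m=0$.
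\end{proof}

\begin{remark}
Any of the numbers $s_k$, $d_k$, $t_k$ may vanish, and $\sigma$ may be an eigenvalue of $UL$. In the normalized tridiagonal case, where $b_k=0$ and $g_kh_{k+1}=1$, the matrix $W$ has ones on the superdiagonal and zeros elsewhere, and the argument proves the classical dqds algorithm.
\end{remark}

\begin{remark}
The condition in (ii) does not follow from strong regularity of $LU$, even for $\sigma=0$. If $L=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $U=\left[\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right]$, then both leading minors of $LU$ equal $1$, but $(UL)_{11}=0$. Thus the conclusion of the LR invariance theorem in \cite[Section 3]{Z11} should be read without the words ``strongly regular''.
\end{remark}

\section{Auxiliary variables and the Gram--Schmidt process}\label{sec:GS}
Identity \eqref{eq:a} also explains the variables $t_k$. The next theorem is \cite[Theorem 2]{P95} in the tridiagonal case and is stated in \cite[Section 5]{Z11} in the Hessenberg case.

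\begin{theorem}\label{thm:t}
If $A=UL$ is strongly regular and $\sigma=0$, then the variables of Algorithm \ref{alg:dqds} satisfy $t_k\,[A^{-1}]_{kk}=1$ for $k=1,\ldots,n$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:dqds}, $A=UL=\widehat{L}\widehat{U}$. Multiplying \eqref{eq:a} by $A^{-1}$ on the left gives
\[
L^{-1}=A^{-1}T+\widehat{U}^{-1}W.
\]
Now compare diagonals: $L^{-1}$ has unit diagonal and $\widehat{U}^{-1}W$ is strictly upper triangular.
\end{proof}

We can also say how our proof is related to the earlier ones. The Gram--Schmidt derivations of \cite{P95,Z11} look for a matrix $P$ such that
\[
PL=\widehat{U},\qquad U-\sigma L^{-1}=\widehat{L}P,
\]
and assemble it from elementary factors. By \eqref{eq:b}, this matrix is
\[
P=TL^{-1}+W.
\]
So $T$ is the diagonal of $P$ and $W$ is its strictly upper triangular part. These two parts can be read off from the algorithm, which is why the proof of Theorem \ref{thm:dqds} never has to construct or invert $P$.

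\section*{Conclusion}
Both algorithms are justified by writing their assignments in matrix form. For dqds this form is \eqref{eq:a}--\eqref{eq:c}, and the factorization \eqref{eq:step} follows by associativity. For the block LU algorithm it is \eqref{eq:local}, and the factorization follows by summation. The two proofs are independent of each other and use nothing about quasiseparable matrices beyond the definition of generators.

\end{document}
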